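# Private Testing of Distributions via Pooled Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Aliakbarpour, Diakonikolas, Kane and Rubinfeld (NeurIPS 2019) proved a general theorem for making flattening-based testers differentially private. From it they derived private testers for independence and for closeness with unequal sample sizes. We give short, self-contained proofs of all three results in their original setting: finite domains, $\ell_1$-distance, constant error probability and pure central differential privacy.

For the two testing problems, we add one term to the denominator of the usual two-sample $\chi^2$ statistic. The resulting statistic has sensitivity at most 10 on every input, and its analysis needs only the inequalities of Markov, Chebyshev and Cauchy–Schwarz. This also removes the logarithmic factors from their bound for independence. We prove the general theorem by a single first-moment estimate, which shows that one of its two hypotheses can be dropped.

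## 1 Introduction

Deciding whether two attributes are independent, or whether two populations have the same distribution, often requires personal data. A differentially private tester makes the decision while revealing little about any one sample. The basic question is how many samples such a tester needs.

Without privacy, both problems are solved optimally by *flattening* [DK16]. A preliminary set of samples is used to split heavy domain elements into buckets, and an $\ell_2$-tester is run on the rest. This is hard to make private, because a single preliminary sample can greatly change the statistic. The solution in [ADKR19] is to average over all permutations of the samples. In this paper, we reprove the general theorem about that average, and we show that its two applications need no averaging at all.

### 1.1 Our results

Throughout, $\epsilon\in(0,1]$ is an $\ell_1$-distance and $\xi>0$ is the privacy parameter.

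**Independence (Theorem 5.1).** For $m\le n$, independence of a distribution over $[n]\times[m]$ can be tested $\xi$-privately, with success probability $0.9$, from
$$O\left(\frac{n^{2/3}m^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{mn}}{\epsilon^2}+\frac{\sqrt{mn}}{\epsilon\sqrt\xi}+\frac1{\epsilon^2\xi}\right)$$
samples. This implies [ADKR19, Theorem C.1], in which the last two terms have extra factors $\sqrt{\log n}$ and $\log n$.

**Closeness with unequal sample sizes (Theorem 4.1).** For every $k_1\ge1$, closeness of two distributions over $[n]$ can be tested $\xi$-privately, with success probability $0.9$, from $k_1$ samples of one of them and a further
$$O\left(\frac{n}{\epsilon^2\sqrt{\min(n,k_1)}}+\frac{\sqrt n}{\epsilon^2}+\frac{\sqrt n}{\epsilon\sqrt\xi}+\frac1{\epsilon^2\xi}\right)$$
samples of each. This implies [ADKR19, Theorem B.1].

**The permutation tester (Theorem 6.1).** We prove [ADKR19, Theorem 3.3] for the same algorithm and with the same sample bound. Of its two hypotheses on the flattening procedure, we keep the one on $\ell_2$-distances and drop the one on $\ell_4$-distances. This proof is independent of the other two.

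### 1.2 Our techniques

Pool the samples from two distributions $p$ and $q$, and label each by $+1$ or $-1$ according to its source. Let $N_z$ be the number of samples equal to $z$, and let $D_z$ be the sum of their labels. For independence, $q$ is the product of the marginals of $p$, and our statistic is
$$\sum_{x,y}\frac{D_{(x,y)}^2-N_{(x,y)}}{N_{(x,y)}+\gamma R_xS_y}.$$
Here $\gamma$ is a fixed number, and $R_x$ and $S_y$ are the row and column sums of the same table $N$.

The product $R_xS_y$ does the work of flattening. Reading it from the test samples themselves makes privacy easy: row $x$ contributes at most $R_x$ to the sum, and one more sample changes $R_x$ by a fraction $1/R_x$. Reusing the samples also leaves the analysis easy, because the denominators ignore the labels. Given the pooled sample, they are constants and the labels are independent signs.

The proof for independence in [ADKR19] uses Poissonization, permutation averaging, two moment conditions on the flattening, and a four-case sensitivity analysis based on hypergeometric estimates. Its sensitivity bound is small only on well-behaved inputs, so a randomized repair of the input and a coupling argument follow. None of these steps appears in our proof.

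### 1.3 Related work

The statistic with denominator $N_z$ is due to Chan, Diakonikolas, Valiant and Valiant [CDVV14]. We borrow from them the ideas of conditioning on $N_z$ and of bounding the mean by Cauchy–Schwarz. Conditioning on a pooled sample is also classical for permutation tests. The constant sensitivity of their statistic was used for private closeness testing in [ASZ18, ADR18].

The reduction from independence to closeness goes back to [BFF+01], and unequal sample sizes were studied in [AJOS14, BV15]. Flattening the two marginals separately is from [DK16]. Weights computed from held-out samples replace explicit buckets in [CDKS18, ADKR19, KBW22]. The observation that excess collisions of $p$ can be charged to the signal appears in [DGK+21]. Our contribution is the denominator above and the analysis that it permits.

The later independence testers for high confidence [DGK+21] and for replicability [DGK+25] still use random flattening. Private closeness testing with equal sample sizes was settled in [Zha21]; see also [CS22, Kim26] for analyses of the statistic used there. That tester improves on the term $1/(\epsilon^2\xi)$ when $\xi$ is very small. However, on $[n]\times[m]$ its bound contains $(mn)^{2/3}/\epsilon^{4/3}$, so it does not give the independence theorem. We know of no earlier proof of that theorem other than the original. We prove upper bounds only.

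## 2 Preliminaries

A distribution is *$\epsilon$-far* from a property if its $\ell_1$-distance from every distribution with the property is at least $\epsilon$. An *$(\epsilon,\rho)$-tester* accepts with probability at least $\rho$ when the property holds (the completeness case). It rejects with probability at least $\rho$ when the input is $\epsilon$-far (the soundness case). For closeness, the two cases are $p=q$ and $\|p-q\|_1\ge\epsilon$.

An algorithm is *$\xi$-differentially private* if, on every input, replacing one sample changes the probability of each output by a factor of at most $e^\xi$. The *sensitivity* $\Delta(f)$ of a statistic $f$ is the largest change in $f$ caused by such a replacement. The Laplace variable $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$, mean absolute value $b$ and variance $2b^2$. If $b\ge\Delta(f)/\xi$, then any function of $f+\mathrm{Lap}(b)$ is $\xi$-differentially private [DMNS06].

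We use two standard computations, proved in Section 7. Write $(k)_j=k(k-1)\cdots(k-j+1)$.

**Lemma 2.1.** *Let $X_1,X_2,\dots$ be i.i.d., let $h$ be a bounded symmetric function, and put $h_{ij}=h(X_i,X_j)$. Let $H$ be the sum of $h_{ij}$ over the ordered pairs of distinct $i,j\in[k]$. Then*
$$\mathbf E[H^2]=2(k)_2\,\mathbf E[h_{12}^2]+4(k)_3\,\mathbf E[h_{12}h_{13}]+(k)_4\,\mathbf E[h_{12}]^2,$$
*and $\mathbf{Var}[H]$ is at most the sum of the first two terms.*

**Lemma 2.2.** *If $X\sim\mathrm{Bin}(k,a)$ and $j\ge1$, then $a^j\,\mathbf E[1/(X+j)_j]\le 1/(k+j)_j$.*

## 3 A General Private Closeness Tester

In this section, we analyze a weighted statistic under three conditions on its weights. Sections 4 and 5 supply the weights.

Let $p$ and $q$ be distributions over a domain of size $d$. A *labeled point* $(z_i,\sigma_i)$ consists of a uniformly random label $\sigma_i\in\{+1,-1\}$ and a location $z_i$. The location is drawn from $p$ if $\sigma_i=+1$ and from $q$ otherwise. The tester receives $t$ independent labeled points, and possibly some *auxiliary samples* that are independent of them. We call both kinds of input *items*. Define
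$$r(z)=\frac{p(z)+q(z)}2,\qquad \delta_z=\frac{p(z)-q(z)}{p(z)+q(z)}.$$
The locations are i.i.d. from $r$. Given the locations, the labels are independent and $\sigma_i$ has mean $\delta_{z_i}$. In statements about the random input, $z$ ranges over the support of $r$.

Let $N_z$ be the number of labeled points at $z$, and let $D_z$ be the sum of their labels. Put
$$P_z=N_z(N_z-1),\qquad Q_z=D_z^2-N_z=\sum_{i\ne j:\ z_i=z_j=z}\sigma_i\sigma_j .$$

A *weighting* is a rule that assigns to each $z$ a weight $w_z\ge N_z$. The weights may depend on all the counts $N$ and on the auxiliary samples, but not on the labels. The rule is defined for any number of items; if it involves $t$, then $t$ is treated as a fixed parameter. Our statistic is
$$Z=\sum_{z:\,N_z\ge1}\frac{Q_z}{w_z}.$$
Terms with $N_z=0$ are likewise omitted from all sums involving $P_z$.

Let $\mathbf E_z$ denote expectation conditioned on $z_1=z_2=z$. Since $P_z$ counts the ordered pairs of points at $z$, symmetry gives
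$$\mathbf E[P_z\,f(w_z)]=(t)_2\;r(z)^2\;\mathbf E_z[f(w_z)]\qquad\text{for every } f\ge0. \tag{1}$$

**Definition 3.1.** For $K>0$, a weighting is *$K$-admissible* if the following conditions hold.

- **(a)** Adding one item to any collection of items gives new weights $w'_z\ge w_z$ with
$$\sum_{z:\,N_z\ge1}N_z\,\frac{w'_z-w_z}{w'_z}\le3 .$$
- **(b)** $\sum_z\mathbf E_z[w_z]\le3(t+d)$.
- **(c)** $q(z)\,\mathbf E_z[1/w_z]\le1/K$ for every $z$.

> **Algorithm 1.**
> 1. Set $\tau=\dfrac{t^2\epsilon^2}{10^4\,(t+d)}$.
> 2. Compute $\hat Z=Z+\mathrm{Lap}(10/\xi)$.
> 3. Accept if $\hat Z\le\tau$, and reject otherwise.

**Theorem 3.2.** *Let $C=2\cdot10^7$. Suppose that the weighting is $K$-admissible and*
$$t\ \ge\ C\left(\frac{d}{\epsilon^2\sqrt K}+\frac{\sqrt d}{\epsilon^2}+\frac{\sqrt d}{\epsilon\sqrt\xi}+\frac1{\epsilon^2\xi}\right). \tag{2}$$
*Then Algorithm 1 is an $(\epsilon,0.9)$-tester for closeness, and it is $\xi$-differentially private with respect to replacing one item.*

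**Proof:** Let $G$ consist of the locations and the auxiliary samples. Define
$$M=\sum_z\frac{P_z\delta_z^2}{w_z},\qquad v=\min(d,\,t^2/K).$$
Each condition in Definition 3.1 yields one of the following lemmas. Their proofs are in Sections 3.1–3.3.

**Lemma 3.3.** *Replacing one item changes $Z$ by at most $10$.*

**Lemma 3.4.** *We have $\mathbf E[Z\mid G]=M$ and $\mathbf{Var}[Z\mid G]\le6M+2V$, where $V\ge0$ is a function of $G$ with $\mathbf E[V]\le v$.*

**Lemma 3.5.** *If $\|p-q\|_1\ge\epsilon$, then $M\ge2\tau$ with probability at least $0.97$.*

Privacy follows from Lemma 3.3. For correctness, we first check that
$$\tau\ge1000\,\max(1,\ 1/\xi,\ \sqrt v). \tag{3}$$
If $t\ge d$, then $\tau\ge1000\,t\epsilon^2/C$, and the second and fourth terms of (2) give $\tau\ge1000\max(\sqrt d,1/\xi)$. If $t<d$, then $\tau\ge1000\,t^2\epsilon^2/(Cd)$, and the first three terms give $\tau\ge1000\max(t/\sqrt K,1,1/\xi)$.

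Now apply Chebyshev's inequality given $G$, and then average over $G$. The noise has variance $200/\xi^2$, so Lemma 3.4 and (3) give
$$\Pr\Big[|\hat Z-M|\ge\max(M/2,\tau)\Big]\le\mathbf E\left[\frac{6M+2V+200/\xi^2}{\max(M/2,\tau)^2}\right]\le\frac{12}\tau+\frac{2v+200/\xi^2}{\tau^2}\le0.02 .$$

**Completeness case:** Here $M=0$, so $\hat Z<\tau$ with probability at least $0.98$.

**Soundness case:** By Lemma 3.5, $\hat Z>M/2\ge\tau$ with probability at least $0.95$. ∎

### 3.1 Bounding the sensitivity

**Proof of Lemma 3.3:** Add one item, and use primes for the new values. An element with $N_z=0$ has $Q'_z=0$, so
$$Z'-Z=\sum_{z:\,N_z\ge1}\frac{Q'_z-Q_z}{w'_z}\;-\sum_{z:\,N_z\ge1}\frac{Q_z}{w_z}\cdot\frac{w'_z-w_z}{w'_z}.$$
The first sum vanishes if the item is auxiliary. If the item is a labeled point $(z,\sigma)$, only $Q_z$ changes, and $|Q'_z-Q_z|=|2\sigma D_z|\le2w'_z$. The second sum has absolute value at most $3$ by (a), because $|Q_z|/w_z\le P_z/w_z\le N_z$. Hence $|Z'-Z|\le5$. A replacement is a deletion followed by an addition. ∎

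### 3.2 Bounding the variance

**Proof of Lemma 3.4:** Given $G$, the weights are fixed and the $Q_z$ are independent, with means $P_z\delta_z^2$. Lemma 2.1 with $h(\sigma,\sigma')=\sigma\sigma'$ bounds the variance of $Q_z$ by $2P_z+4P_zN_z\delta_z^2$. Since $N_z\le w_z$,
$$\mathbf E[Z\mid G]=M,\qquad\mathbf{Var}[Z\mid G]\le4M+2\sum_z\frac{P_z}{w_z^2}.$$
We bound the last sum in two ways. It is at most $d$, since each term is at most one. Also, whenever $P_z>0$ we have $1/w_z\le\frac12\le\delta_z^2+(1-\delta_z)^2$. So the sum is at most $M+B$, where
$$B=\sum_z\frac{P_z(1-\delta_z)^2}{w_z}.$$
As $r(z)(1-\delta_z)=q(z)$, Equation (1) and (c) give
$$\mathbf E[B]=(t)_2\sum_zq(z)^2\,\mathbf E_z[1/w_z]\le t^2/K .$$
The lemma follows with $V=\min(d,B)$. ∎

### 3.3 Bounding the conditional mean

**Proof of Lemma 3.5:** By Cauchy–Schwarz, $L^2\le MU$, where
$$L=\sum_z\frac{P_z|\delta_z|}{r(z)},\qquad U=\sum_z\frac{P_zw_z}{r(z)^2}.$$
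By (1) and (b), $\mathbf E[U]\le3(t)_2(t+d)$. Markov's inequality gives $U\le150\,(t)_2(t+d)$ with probability at least $0.98$.

The variable $L$ does not involve the weights. Let $\eta=\sum_zr(z)|\delta_z|=\frac12\|p-q\|_1\ge\epsilon/2$, so that $\mathbf E[L]=(t)_2\,\eta$. We apply Lemma 2.1 with $h(z,z')=\mathbf 1[z=z']\,|\delta_z|/r(z)$, for which
$$\mathbf E[h_{12}^2]=\sum_z\delta_z^2\le d,\qquad \mathbf E[h_{12}h_{13}]=\sum_zr(z)\delta_z^2\le\eta .$$
Using Chebyshev's inequality, the bound $(t)_2\ge t^2/2$ and (2), we get
$$\Pr\Big[L<\tfrac12(t)_2\,\eta\Big]\le\frac{8(t)_2\,d+16(t)_3\,\eta}{\big((t)_2\,\eta\big)^2}\le\frac{64d}{t^2\epsilon^2}+\frac{32}{t\epsilon}\le0.01 .$$
Therefore, with probability at least $0.97$,
$$M\ge\frac{\big((t)_2\,\epsilon/4\big)^2}{150\,(t)_2(t+d)}\ge\frac{t^2\epsilon^2}{4800\,(t+d)}\ge2\tau .\qquad∎$$

## 4 Testing Closeness with Unequal Sample Sizes

In this section, one of the two distributions provides additional samples. By symmetry, we may call it $q$.

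**Theorem 4.1.** *For every integer $k_1\ge1$, there is a $\xi$-differentially private $(\epsilon,0.9)$-tester for closeness of distributions $p$ and $q$ over $[n]$ that uses at most $k_1$ samples from $q$ and a further*
$$t=O\left(\frac{n}{\epsilon^2\sqrt{\min(n,k_1)}}+\frac{\sqrt n}{\epsilon^2}+\frac{\sqrt n}{\epsilon\sqrt\xi}+\frac1{\epsilon^2\xi}\right)$$
*samples from each of $p$ and $q$.*

**Proof:** Draw $t$ samples from each distribution, and toss fair coins $\sigma_1,\dots,\sigma_t$. Let $z_i$ be the $i$-th sample from $p$ if $\sigma_i=+1$, and the $i$-th sample from $q$ otherwise. Draw $k=\min(n,k_1)$ auxiliary samples from $q$, and let $A_z$ be the number of them equal to $z$. We claim that
$$w_z=N_z+A_z$$
is $k$-admissible.

- **(a)** A new item raises a single weight $w_z$ by one, so the sum is at most $N_z/w'_z\le1$.
- **(b)** We have $\mathbf E_z[w_z]=2+(t-2)r(z)+kq(z)$. These values sum to at most $t+3n$.
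- **(c)** By Lemma 2.2, $q(z)\,\mathbf E_z[1/w_z]\le q(z)\,\mathbf E[1/(A_z+1)]\le1/k$.

Theorem 3.2 with $d=n$ and $K=k$ gives correctness. For each fixed outcome of the coins, replacing a sample changes at most one item. So the tester is private for each outcome, and hence also on average over the coins. ∎

## 5 Testing Independence of Two Random Variables

In this section, $p$ is a distribution over $[n]\times[m]$ with marginals $p_1$ and $p_2$. We compare it with $q=p_1\times p_2$. If $p$ is a product distribution, then $p=q$. If $p$ is $\epsilon$-far from every product distribution, then in particular $\|p-q\|_1\ge\epsilon$.

**Labeled points:** As in [ADKR19], we group the samples into blocks of two. Given the $i$-th block $(x,y),(x',y')$ and a fair coin $\sigma_i$, let $z_i=(x,y)$ if $\sigma_i=+1$ and $z_i=(x,y')$ otherwise. Thus $2t$ samples yield $t$ independent labeled points for $p$ and $q$. There are no auxiliary samples.

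**Weights:** Let $R_x=\sum_yN_{(x,y)}$ and $S_y=\sum_xN_{(x,y)}$. We set
$$w_{(x,y)}=N_{(x,y)}+\gamma R_xS_y,\qquad\gamma=\frac{mn}{(t+2n)(t+2m)}. \tag{4}$$

**Theorem 5.1.** *For $m\le n$, there is a $\xi$-differentially private $(\epsilon,0.9)$-tester for independence over $[n]\times[m]$ that uses $O(s)$ samples, where*
$$s=\frac{n^{2/3}m^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{mn}}{\epsilon^2}+\frac{\sqrt{mn}}{\epsilon\sqrt\xi}+\frac1{\epsilon^2\xi}.$$

**Proof:** We run Algorithm 1 with $d=mn$ and $t=\lceil6Cs\rceil$. The following lemma is proved in Section 5.1.

**Lemma 5.2.** *The weighting (4) is $K$-admissible for $K=\gamma\,(t)_2$.*

It remains to verify (2). Let $s_0=n^{2/3}m^{1/3}/\epsilon^{4/3}$. Since $t\ge s_0\ge m$ and $t\ge2$,
$$K=m\cdot\frac{tn}{t+2n}\cdot\frac{t-1}{t+2m}\ge\frac{m\min(t,n)}{18}.$$
Using $n\sqrt m/\epsilon^2=s_0^{3/2}$, we obtain
$$\frac d{\epsilon^2\sqrt K}\le5\left(\frac{\sqrt{mn}}{\epsilon^2}+\frac{s_0^{3/2}}{\sqrt t}\right)\le5\left(\frac{\sqrt{mn}}{\epsilon^2}+s_0\right)\le5s .$$
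The other three terms in (2) sum to at most $s$, so Theorem 3.2 applies. For fixed coins, replacing a sample changes at most one labeled point, so privacy follows as in Section 4. ∎

### 5.1 The independence weighting is admissible

**Proof of Lemma 5.2:** We check the three conditions in order.

**(a)** Add a point at $(a,b)$. No weight decreases. For $z=(x,y)$,
$$w'_z-w_z=\mathbf 1[z=(a,b)]+\gamma S_y\,\mathbf 1[x=a]+\gamma R'_x\,\mathbf 1[y=b].$$
If $N_z\ge1$, the bounds $w'_z\ge N'_z$ and $w'_z\ge\gamma R'_xS'_y$ give
$$\frac{w'_z-w_z}{w'_z}\le\frac{\mathbf 1[z=(a,b)]}{N'_{(a,b)}}+\frac{\mathbf 1[x=a]}{R'_a}+\frac{\mathbf 1[y=b]}{S'_b}.$$
Multiplying by $N_z$ and summing over $z$, we get at most
$$\frac{N_{(a,b)}}{N'_{(a,b)}}+\frac{R_a}{R'_a}+\frac{S_b}{S'_b}\le3 .$$

**(b)** Let $\tilde N,\tilde R,\tilde S$ be the counts of the points $z_3,\dots,z_t$ alone. Conditioning on $z_1=z_2=(x,y)$ does not affect these counts, and the two fixed points add $2$ to each of $\tilde N_{(x,y)}$, $\tilde R_x$ and $\tilde S_y$. Hence
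$$\begin{aligned}\sum_z\mathbf E_z[w_z]&\le\mathbf E\Big[\sum_{x,y}\Big(\tilde N_{(x,y)}+2+\gamma(\tilde R_x+2)(\tilde S_y+2)\Big)\Big]\\&=t-2+2d+\gamma\,(t-2+2n)(t-2+2m)\ \le\ t+3d .\end{aligned}$$

**(c)** Both $p$ and $q$ have marginals $p_1$ and $p_2$, and so does $r$. Thus $\tilde R_x\sim\mathrm{Bin}(t-2,p_1(x))$ and $\tilde S_y\sim\mathrm{Bin}(t-2,p_2(y))$. For $z=(x,y)$, Cauchy–Schwarz and Lemma 2.2 with $j=2$ give
$$\mathbf E_z\Big[\frac1{w_z}\Big]\le\frac1\gamma\sqrt{\mathbf E\Big[\frac1{(\tilde R_x+2)^2}\Big]\,\mathbf E\Big[\frac1{(\tilde S_y+2)^2}\Big]}\le\frac1{\gamma\,(t)_2\,p_1(x)p_2(y)}=\frac1{K\,q(z)}.\qquad∎$$

## 6 The Tester Based on Sample Permutations

In this section, we prove [ADKR19, Theorem 3.3]. We first describe its setting, in the form used in Appendix A of that paper. The notation here is separate from that of Sections 3–5.

A procedure reduces testing a property $\mathcal P$ to distinguishing $p=q$ from $\|p-q\|_1\ge\epsilon$. It randomly permutes its sample set $X$, and divides it into a flattening set $F$ and an independent test set. The set $F$ determines how many buckets each element receives. Spreading each element's mass evenly over its buckets gives distributions $p^{(F)}$ and $q^{(F)}$, whose $\ell_1$-distance is $\|p-q\|_1$. Let $n'$ be an upper bound on the total number of buckets $n_F$. We need only $\mathbf E[n_F]\le n'$.

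The test samples are Poissonized and placed in random buckets of their elements. Given $F$, the numbers $v_{j,1}$ and $v_{j,2}$ of samples from $p$ and $q$ in the buckets $j$ are independent Poisson variables, with means $s\,p^{(F)}(j)$ and $s\,q^{(F)}(j)$. Define
$$Z=\sum_j\Big((v_{j,1}-v_{j,2})^2-v_{j,1}-v_{j,2}\Big),\qquad\overline Z=\mathbf E[Z\mid X],\qquad Y=s^2\|p^{(F)}-q^{(F)}\|_2^2 .$$
The procedure is called *proper* if, for constants $c_0\in(0,1)$ and $c_1$,
$$\Pr_X\Big[\mathbf E[Y\mid X]\ge4c_0\,\mathbf E[Y]\Big]\ge0.9 \tag{5}$$
and $\mathbf E\|p^{(F)}-q^{(F)}\|_4^4\le c_1\big(\mathbf E\|p^{(F)}-q^{(F)}\|_2^2\big)^2$.

The *permutation tester* computes $\hat Z=\overline Z+\mathrm{Lap}(\Delta(\overline Z)/\xi)$. It accepts if and only if $\hat Z\le2c_0\mu_0$, where $\mu_0=s^2\epsilon^2/n'$.

**Theorem 6.1.** *Suppose that the procedure satisfies (5), as every proper procedure does. Let $c=(40/c_0)^2$ and $\beta=\sqrt{\mathbf E\big[\min(\|p^{(F)}\|_2^2,\|q^{(F)}\|_2^2)\big]}$. If*
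$$s\ge c\left(\frac{n'\beta}{\epsilon^2}+\frac{\sqrt{n'\Delta(\overline Z)}}{\epsilon\sqrt\xi}\right),$$
*then the permutation tester is a $\xi$-differentially private $(\epsilon,0.8)$-tester for $\mathcal P$.*

**Proof:** Privacy follows from the choice of the noise. For correctness, we show that $\hat Z$ is close to $\mathbf E[Y\mid X]$ in mean absolute value.

Let $\mu=\max(\mathbf E[Y],\mu_0)$. By Cauchy–Schwarz and Jensen's inequality, $\beta^2\ge\mathbf E[1/n_F]\ge1/n'$. The assumption on $s$ therefore gives
$$s\beta\le\mu_0/c,\qquad\mu_0\ge c^2,\qquad\Delta(\overline Z)/\xi\le\mu_0/c^2 .$$
Let $u=s\|p^{(F)}+q^{(F)}\|_2$. By the triangle inequality, $u\le2s\min(\|p^{(F)}\|_2,\|q^{(F)}\|_2)+\sqrt Y$. Hence $\mathbf E[u]\le2s\beta+\sqrt\mu\le3\mu/c$.

Fix $F$, and consider a bucket whose counts have means $a$ and $b$, with $a+b>0$. It holds $N\sim\mathrm{Poi}(a+b)$ samples, whose sources are independent signs with mean $(a-b)/(a+b)$. Apply Lemma 2.1 with $h(\sigma,\sigma')=\sigma\sigma'$, and use $\mathbf E[(N)_j]=(a+b)^j$. The bucket's term in $Z$ then has mean $(a-b)^2$ and variance $2(a+b)^2+4(a+b)(a-b)^2$. Since $a+b\le u$, summing over the buckets gives
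$$\mathbf E[Z\mid F]=Y,\qquad\mathbf{Var}[Z\mid F]\le2u^2+4uY\le\Big(\frac Y{\sqrt c}+2\sqrt c\,u\Big)^2 .$$
Conditional expectation does not increase the mean absolute value, so
$$\mathbf E\big|\hat Z-\mathbf E[Y\mid X]\big|\le\mathbf E|Z-Y|+\frac{\Delta(\overline Z)}\xi\le\frac{\mathbf E[Y]}{\sqrt c}+2\sqrt c\,\mathbf E[u]+\frac{\mu_0}{c^2}\le\frac{8\mu}{\sqrt c}=\frac{c_0\mu}5 .$$
By Markov's inequality, $|\hat Z-\mathbf E[Y\mid X]|<2c_0\mu$ with probability at least $0.9$.

**Completeness case:** Here $Y=0$ and $\mu=\mu_0$, so the tester accepts with probability at least $0.9$.

**Soundness case:** By Cauchy–Schwarz, $Y\ge s^2\epsilon^2/n_F$. Thus $\mathbf E[Y]\ge\mu_0$, and $\mu=\mathbf E[Y]$. Together with (5), this gives $\hat Z>4c_0\mu-2c_0\mu\ge2c_0\mu_0$ with probability at least $0.8$. ∎

## 7 Proofs of the Preliminary Lemmas

**Proof of Lemma 2.1:** This is Hoeffding's computation [Hoe48]. Expand $H^2$ as a sum over two ordered pairs of indices. In $2(k)_2$ terms the pairs share both indices, and in $4(k)_3$ terms they share exactly one. In the remaining $(k)_4$ terms they are disjoint, so the two factors are independent. The variance bound follows from $\mathbf E[H]=(k)_2\,\mathbf E[h_{12}]$ and $(k)_4\le\big((k)_2\big)^2$. ∎

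**Proof of Lemma 2.2:** For $0\le i\le k$,
$$\frac{(k+j)_j\,a^j}{(i+j)_j}\Pr[X=i]=\binom{k+j}{i+j}a^{i+j}(1-a)^{k-i}=\Pr[\mathrm{Bin}(k+j,a)=i+j].$$
These probabilities sum to at most one. ∎
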